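\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Near-Linear Sample Compression for\\ All Efficiently Computable Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample compression scheme recovers all labels of a training set from a few of its examples. The sample compression conjecture states that size $O(d)$ suffices for every class of VC dimension $d$. The best general bound is $O(d^2)$. We prove the conjecture up to one logarithmic factor for every efficiently computable class: if a label can be computed from real parameters by $t$ arithmetic operations and comparisons, then size $O(d\log t)$ suffices, on any input domain. With side information polynomial in $t$, it is enough to keep $2d$ examples. If the consistent parameters have positive volume, $d$ examples are enough, and this is optimal. A bound of $2d$ examples also holds for networks with sigmoid or softmax units. The conjecture for arbitrary classes remains open.
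\end{abstract}

\section{Introduction}

Modern predictors have many parameters and are trained on large data sets, although the data often occupy a tiny part of the input space. It is natural to ask how many of the training examples are needed. Pereg \cite{Pereg} argues from the asymptotic equipartition property that a comparatively small set represents the data for the purpose of learning, and asks how that set can be found. The set in her argument is the typical set, whose size is exponential in the input dimension.

Learning theory has a precise form of this question. A \emph{sample compression scheme} \cite{LW} keeps a few training examples and a few bits, and from them reconstructs a predictor that is correct on the whole training set. Such a predictor generalizes. Floyd and Warmuth \cite{FW,Warmuth} conjectured that every class of VC dimension $d$ has a scheme of size $O(d)$, which would be optimal.

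Moran and Yehudayoff \cite{MY} obtained size $2^{O(d)}$. Recently Cai et al.\ \cite{Cai} obtained $O(d^2\log^2 d)$, and Y.~Huang, W.~Huang and Lu, and Li reduced this to $O(d^2)$ (see the account in \cite{HS}). If the reconstructed predictor must belong to the class, the answer is $2^{\Theta(d)}$ \cite{Chernikov,HS}. Linear size is known for special families, such as maximum and extremal classes \cite{FW,MW}. For finite classes there are bounds that grow with the size of the class or the domain \cite{MSWY,Length}. For models with real parameters, the closest earlier result is due to Johnson and Laskowski \cite{JL}. They keep as many examples as the model has parameters, together with bounded side information. The number of parameters can be far larger than the VC dimension, for example when the inputs are restricted to a typical set or the parameters are constrained.

In this work we replace the number of parameters by the VC dimension. For every model described by polynomial inequalities, a training set can be recovered from at most $2d$ of its examples and bounded side information. Here $d$ may even be the VC dimension on the training set itself. Our bound on the side information is strong enough to give total size $O(d\log t)$ for every model that is evaluated in $t$ steps. For models with $t$ polynomial in $d$, this lowers the general bound from $O(d^2)$ to $O(d\log d)$.

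\section{Background}

Let $\X$ be any set and let $\cH\subseteq\{0,1\}^{\X}$ have VC dimension $d\ge1$. A \emph{training set} $\Psi$ is a finite set of examples $(x,h(x))$ labeled by one $h\in\cH$. We write $d_\Psi\le d$ for the VC dimension of $\cH$ on the inputs of $\Psi$.

A \emph{scheme with $k$ examples and $b$ bits} is a map $\rho$ that assigns a function $\rho(T,\sigma):\X\to\{0,1\}$ to each unordered set $T$ of examples and each $\sigma\in\{0,1\}^b$. We require that every training set $\Psi$ has a subset $T$ with $|T|\le k$ and a string $\sigma$ for which $\rho(T,\sigma)$ is consistent with $\Psi$. The \emph{size} of the scheme is $k+b$. All constants in $O(\cdot)$ are absolute.

A subset of $\R^n$ is \emph{described} by a finite set $\cP$ of nonzero real polynomials if membership depends only on their signs. Such sets are called semialgebraic. We use their basic properties freely \cite{BCR}, and we recall three theorems without proof.

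\begin{theorem}[{Effective bounds \cite[Chapter 7 and Theorem 14.16]{BPR}}]\label{thm:qe}
Let $\cP$ consist of at most $M$ polynomials of degree at most $\Delta$ in $n$ variables, where $M,\Delta\ge2$.
\begin{enumerate}
\item They take $(M\Delta)^{O(n)}$ sign vectors. The complement of the zero set of one of them has $\Delta^{O(n)}$ connected components.
\item A set defined from $\cP$ with at most two blocks of quantifiers is described by $(M\Delta)^{O(n^3)}$ polynomials of degree $\Delta^{O(n^2)}$. With one block the degree is $\Delta^{O(n)}$, independently of $M$.
\end{enumerate}
\end{theorem}

An \emph{ordering} $\alpha$ of the field $\R(\theta_1,\dots,\theta_n)$ gives a sign to every nonzero polynomial. It behaves like a parameter vector that may have infinitesimal or infinite entries. For a semialgebraic set $V$, we write $\alpha\in V$ if these signs satisfy a description of $V$. The signs that $\alpha$ gives to finitely many nonzero polynomials also occur on a nonempty open subset of $\R^n$, and every semialgebraic set with nonempty interior contains an ordering \cite[Chapters 4 and 7]{BCR}. In particular, linear identities between indicators of semialgebraic sets remain true on orderings.

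An ordering is \emph{compatible} with a valuation $v$ if the valuation ring is convex. It then induces an ordering of the residue field $k_v$. A bar denotes the residue map.

\begin{theorem}[{Baer--Krull \cite[Section 2.2]{EP}}]\label{thm:bk}
Let $v$ be a valuation whose value group is $\Z^j$ with some group order. Choose $r_1,\dots,r_j$ whose values are the standard basis, and let $\beta$ be an ordering of $k_v$. The orderings that are compatible with $v$ and induce $\beta$ are exactly the $2^j$ orderings
\[
\sgn(a)=\epsilon^{v(a)}\,\sgn_\beta\big(\overline{a\,r^{-v(a)}}\big),\qquad \epsilon\in\{\pm1\}^j .
\]
\end{theorem}

This set of orderings is the \emph{fan} $\mathcal F(v,\beta)$. One may picture the $2^j$ orthants around a corner of codimension $j$.

\begin{theorem}[{Abhyankar--Jung \cite{Abh,PR}}]\label{thm:aj}
Let $\kappa$ be algebraically closed of characteristic zero. Let $F$ be a monic polynomial over $\kappa[[\xi_1,\dots,\xi_j,q]]$ whose discriminant is a monomial in $\xi_1,\dots,\xi_j$ times a unit. Then for some $N$, all roots of $F$ lie in $\kappa[[\xi_1^{1/N},\dots,\xi_j^{1/N},q]]$.
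\end{theorem}

\section{Compression to the VC Dimension}

A \emph{model of format $(D,s,\Delta)$} consists of a parameter set $\Theta\subseteq\R^D$ and a set $A_x\subseteq\R^D$ for each $x\in\X$. Each of these sets is described by at most $s$ polynomials of degree at most $\Delta$. We take $D,s,\Delta\ge2$. The class of the model is
\[
\cH=\{h_\theta:\theta\in\Theta\},\qquad h_\theta(x)=\ind[\theta\in A_x].
\]
We assume nothing about $\X$ or about the dependence of $A_x$ on $x$. For a set $I$ of examples, $V_I\subseteq\Theta$ denotes the set of parameters consistent with $I$.

\begin{theorem}[Training sets of positive volume]\label{thm:open}
Every model of format $(D,s,\Delta)$ has a reconstruction map that recovers each training set $\Psi$ for which $V_\Psi$ has positive volume from at most $d_\Psi$ of its examples and $O(D\log(ds)+D^3\log\Delta)$ bits.
\end{theorem}

The number of examples cannot be lowered, whatever finite number of bits is allowed. Consider the signs of monic polynomials of degree $d$ on the real line. This class has VC dimension $d$. On $m$ points it has at least $\binom md$ labelings of positive volume, while fewer than $d$ examples and a fixed number of bits give only $O(m^{d-1})$ messages as $m\to\infty$.

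\begin{theorem}[All training sets]\label{thm:all}
Every model of format $(D,s,\Delta)$ has a scheme that recovers each training set $\Psi$ from at most $2d_\Psi$ of its examples and $D^{O(1)}\log(s\Delta)$ bits.
\end{theorem}

Most of these bits can be exchanged for a small number of further examples. This gives our main result.

\begin{theorem}[Near-linear total size]\label{thm:main}
Every model of format $(D,s,\Delta)$ and VC dimension $d$ has a scheme of size
\[
O\big(d\,(\log D+\log\log(s\Delta))\big).
\]
\end{theorem}

Following Goldberg and Jerrum \cite{GJ}, we call a class \emph{computable in $t$ steps} if it has at most $t$ real parameters and, for each $x$, some program computes $h_\theta(x)$ from $\theta$ with at most $t$ operations $+,-,\times,/$ and comparisons. The program may depend arbitrarily on $x$. Unrolling its branches gives a model with $D\le t$ and $s,\Delta\le2^{O(t)}$.

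\begin{corollary}
Every class of VC dimension $d$ that is computable in $t\ge2$ steps has a scheme of size $O(d\log t)$.
\end{corollary}

This covers networks with ReLU, threshold or piecewise polynomial units, including those with max pooling or hard routing, and ensembles of decision trees. The domain can be the typical set of a source, and $d$ is then the VC dimension on that set. The corollary also restricts counterexamples to the conjecture: a class that needs size $d^{1+c}$ needs $2^{\Omega(d^c)}$ steps to evaluate.

Every function that these schemes output agrees on each finite set with some member of $\cH$. On finite domains the schemes are therefore proper, in contrast with the exponential lower bound for general classes \cite{HS}.

Our last result allows transcendental operations. Networks built from ReLU, sigmoid, hyperbolic tangent and softmax units are definable in an o-minimal structure, by Wilkie's theorem \cite{Wilkie}.

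\begin{theorem}[Continuous networks with a bias]\label{thm:omin}
Let $f(x,\theta)$ be definable in an o-minimal expansion of the real field and continuous in $\theta\in\R^D$. On any set $\X$ of inputs, the class $\{x\mapsto\ind[f(x,\theta)+\theta_0\ge0]:\theta\in\R^D,\ \theta_0\in\R\}$ has a scheme that keeps at most $2d_\Psi$ examples. The number of bits depends only on $f$.
\end{theorem}

The proofs start from the classical fact that every function on a class of VC dimension $d$ is a polynomial of degree at most $d$ in the labels \cite{Gurvits,Smolensky}. It gives integers $c_I$ with
\begin{equation}\label{eq:exp}
\ind_{V_\Psi}=\sum_{I\subseteq\Psi,\ |I|\le d_\Psi}c_I\,\ind_{V_I}.
\end{equation}
A linear functional that does not vanish on the left side cannot vanish on every term of the right side. We use functionals that detect a corner of $V_\Psi$. That corner is then also a corner of some $V_I$, and $V_I$ has few corners. We keep $I$, and use the bits to name the corner and the side from which to approach it.

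The difficulty is that $V_\Psi$ may be singular, only partly closed, or of low dimension. We cannot perturb the model into general position, because this may increase the VC dimension. We handle singular corners by counting modulo two on fans, a standard device in real algebraic geometry \cite{ABR}. We handle low dimension with the Euler characteristic. The exchange of bits for examples uses the spanning trees of Chazelle and Welzl \cite{CW}. That step concerns only finite classes, for which related bounds appear in \cite{MSWY,Length}. Complete proofs are in the Appendices.

\section{Conclusions and Discussion}

For every efficiently computable model, each training set contains a subset of size nearly linear in the VC dimension from which all its labels can be recovered. The size of the model enters only through a logarithm. Theorems~\ref{thm:open} and~\ref{thm:all} also say which examples to keep: those that define a corner of the set of consistent parameters.

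We have not proved the full conjecture. The logarithmic factor remains, and for models with $\log t\ge d$ our bound does not improve on $O(d^2)$. We give no explicit bound on the bits in Theorem~\ref{thm:omin}. Finally, efficiency is an assumption on evaluating the model. We do not claim that the retained examples can be found efficiently.

\section*{Appendix A}

\textbf{Proof of Theorem~\ref{thm:open}}

We first verify \eqref{eq:exp}. For $z\in\Psi$, let $e_z$ be the indicator of $V_{\{z\}}$, as a function on $\Theta$. If $J\subseteq\Psi$ and $|J|>d_\Psi$, then some pattern is missing on $J$. Hence $\prod_{z\in J_1}e_z\prod_{z\in J\setminus J_1}(1-e_z)=0$ for some $J_1\subseteq J$. Expanding this expresses $\prod_{z\in J}e_z$ as an integer combination of products over proper subsets of $J$. Induction gives \eqref{eq:exp} on $\Theta$, and both sides vanish outside $\Theta$.

\begin{lemma}\label{lem:list}
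Fix $n\ge0$ and $\Delta\ge2$. To each set $\cP$ of $M$ nonzero polynomials of degree at most $\Delta$ in $n$ variables, one can assign a set $\cL(\cP)$ of orderings of $K=\R(\theta_1,\dots,\theta_n)$ with
\[
\log|\cL(\cP)|=O\big(n\log(M+1)+n^3\log\Delta\big)
\]
and the following property. Suppose $V\subseteq\R^n$ has nonempty interior and $\ind_V=\sum_ic_i\ind_{V_i}$ is a finite integer combination, where $V_i$ is described by such a set $\cP_i$. Then some $\cL(\cP_i)$ contains an ordering in $V$.
\end{lemma}

The theorem follows from the lemma. Let $\cP_I$ consist of the polynomials that describe $\Theta$ and the sets $A_x$ for the inputs of $I$, so that $|\cP_I|\le(d+1)s$. By \eqref{eq:exp}, there are $I\subseteq\Psi$ with $|I|\le d_\Psi$ and $\alpha\in\cL(\cP_I)$ with $\alpha\in V_\Psi$. We keep $I$ and the index of $\alpha$, and reconstruct $x\mapsto\ind[\alpha\in A_x]$. This function is consistent with $\Psi$. Since $\alpha\in\Theta$, it agrees with a member of $\cH$ on each finite set. On messages that do not name an ordering in $\Theta$, we output a fixed member of $\cH$.

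\begin{proof}[Proof of Lemma~\ref{lem:list}]
The case $n=0$ is trivial, so let $n\ge1$.

\medskip\noindent\emph{Step 1: the list.}
Let $0\le j\le n$. Let $u$ be a tuple of $n-j$ of the coordinates, and let $p=(p_1,\dots,p_j)$ be a tuple from $\cP$, such that $(u,p)$ is algebraically independent. Then $K$ is a finite extension of $K_0=\R(u,p)$, generated by some real linear form $\ell(\theta)$.

With $\delta=(n+1)\Delta^n$ we have $\binom{\delta+n+1}{n+1}>\binom{\delta\Delta+n}{n}$. So $u,p,\ell$ satisfy a nonzero polynomial relation of degree at most $\delta$, which we may take irreducible. Multiply $\ell$ by the leading coefficient of this relation. We obtain a generator of $K$ whose monic minimal polynomial $F$ has degree at most $\delta$ and coefficients in $\R[u,p]$. Its discriminant $E(u,p)$ is nonzero and has degree $\Delta^{O(n)}$. Fix $F$ and $E$ for each pair $(u,p)$.

Let $\prec$ be a total group order on $\Z^j$. For a nonzero $G=\sum_\gamma a_\gamma(u)p^\gamma$, the \emph{initial term} is the nonzero term with the $\prec$-least exponent. Given also an ordering $\beta_0$ of $\R(u)$ and $\epsilon\in\{\pm1\}^j$, we get an ordering $[\prec,\beta_0,\epsilon]$ of $K_0$. It gives the sign $\sgn_{\beta_0}(a_\gamma)\epsilon^\gamma$ to a polynomial with initial term $a_\gamma p^\gamma$.

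Choose $B=\Delta^{O(n)}$ that exceeds both $\deg E$ and the degree bound of Theorem~\ref{thm:qe} for one block of quantifiers and $2n$ variables. Call two orders equivalent if they agree on $\{0,\dots,B\}^j$. The convex hull of finitely many $\prec$-positive vectors avoids $0$, so on this box each order is induced by a real weight vector. The equivalence classes therefore correspond to regions of an arrangement of at most $(2B+1)^j$ hyperplanes in $\R^j$. There are $\Delta^{O(n^3)}$ of them. Fix a representative of each class.

For each class, let $e(u)$ be the coefficient of the initial term of $E$. For each connected component $U$ of $\{e\ne0\}\subseteq\R^{n-j}$, fix an ordering $\beta_U\in U$ of $\R(u)$. The list $\cL(\cP)$ consists of all extensions to $K$ of all orderings $[\prec,\beta_U,\epsilon]$, where $u,p,U,\epsilon$ and the representative $\prec$ range over all choices. Each of these orderings has at most $\delta$ extensions. With Theorem~\ref{thm:qe}, this gives the stated size.

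\medskip\noindent\emph{Step 2: a corner of $V$.}
Call a valuation $v$ of $K$ \emph{admissible of type $j$} if its value group is isomorphic to $\Z^j$ as a group and it is trivial on $\R(u)$ for some tuple $u$ of $n-j$ coordinates. Call $(v,\beta)$ \emph{odd} if an odd number of the orderings in $\mathcal F(v,\beta)$ lie in $V$. The trivial valuation, with any ordering in $V$, is an odd pair of type $0$. Fix an odd pair $(v,\beta_1)$ with $v$ admissible of the largest possible type $j$, and fix its tuple $u$.

Sum the identity $\ind_V=\sum_ic_i\ind_{V_i}$ over $\mathcal F(v,\beta_1)$. Some $V_i$ must contain an odd number of these orderings. The values of the polynomials in $\cP_i$ then span $\Z^j/2\Z^j$. Otherwise some $\epsilon'\ne(1,\dots,1)$ would satisfy $(\epsilon')^{v(g)}=1$ for all $g\in\cP_i$. The map $\epsilon\mapsto\epsilon\epsilon'$ in Theorem~\ref{thm:bk} would then pair off the orderings that lie in $V_i$.

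Choose $p_1,\dots,p_j\in\cP_i$ whose values form a basis modulo two. These values are linearly independent over $\Z$, so distinct monomials in $p$ have distinct values. Since $v$ is trivial on $\R(u)$, the tuple $(u,p)$ is algebraically independent. Define $\gamma\prec\gamma'$ by $v(p^\gamma)<v(p^{\gamma'})$. The value of a polynomial in $(u,p)$ is the value of its initial term. Hence the residue field of $K_0$ is $\R(u)$, and $k_v$ is a finite extension of $\R(u)$. Each ordering in a fan $\mathcal F(v,\beta)$ restricts on $K_0$ to $[\prec,\beta|_{\R(u)},\epsilon]$ for some $\epsilon$. Let $F,E,e$ be the polynomials of Step 1 for these $u,p,\prec$.

\medskip\noindent\emph{Step 3: ramification.}
Let $q\in\R[u]$ be irreducible and suppose it does not divide $e$. We claim that every extension of the $q$-adic valuation from $\R(u)$ to $k_v$ has ramification index one.

Multiply the generator of $K$ by a monomial $p^\gamma$ with $\gamma$ large enough that all exponents in the coefficients of $F$ become $\succeq0$. The discriminant now has the form
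\[
p^{\gamma_0}\Big(e(u)+\sum_{\gamma\succ0}a_\gamma(u)p^\gamma\Big),\qquad \gamma_0\succeq0 .
\]
Any finitely many nonnegative elements of a totally ordered group $\Z^j$ are nonnegative integer combinations of some basis of positive elements (Perron's lemma; see \cite{Elliott}). Apply this to the exponents in $F$ and in the last display. Let $\xi_1,\dots,\xi_j$ be the Laurent monomials in $p$ given by the basis. Then $F$ has coefficients in $\R[u,\xi]$.

The completion of the local ring $\R[u]_{(q)}$ embeds in $\kappa[[q]]$, where $\kappa$ is the algebraic closure of its residue field. There $e$ is a unit, so the discriminant is a monomial in $\xi$ times a unit of $\kappa[[\xi,q]]$. By Theorem~\ref{thm:aj}, the splitting field $\widetilde K$ of $F$ over $K_0$ embeds in the fraction field of
\[
\kappa((q))[[\xi_1^{1/N},\dots,\xi_j^{1/N}]].
\]
Each nonzero series in this ring has a $\prec$-least exponent, by Dickson's lemma. This defines a valuation that extends $v|_{K_0}$ and has residue field $\kappa((q))$. Its restriction to $\widetilde K$ therefore has a residue field $\widetilde k\subseteq\kappa((q))$.

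In a normal field extension, all extensions of a valuation are conjugate and the residue extension is normal \cite[Section 3.2]{EP}. So $\widetilde k$ is normal over $\R(u)$, and $k_v$ embeds in $\widetilde k$ over $\R(u)$. The order in $q$ is an extension of the $q$-adic valuation to $\widetilde k$ with value group $\Z$. By conjugacy, all extensions to $\widetilde k$ have value group $\Z$. The claim follows.

\medskip\noindent\emph{Step 4: moving along the corner.}
Let $\Sigma$ be the set of restrictions to $\R(u)$ of those orderings $\beta$ of $k_v$ for which $(v,\beta)$ is odd. Let $U$ be the component of $\{e\neq0\}$ that contains the restriction of $\beta_1$. We claim that $\Sigma$ contains every ordering in $U$. This is trivial if $j=n$, so let $j<n$.

By Theorem~\ref{thm:bk}, whether $(v,\beta)$ is odd depends on the signs of finitely many elements of $k_v$. Since $k_v$ is finite over $\R(u)$, quantifier elimination shows that $\Sigma$ is the set of orderings in some semialgebraic $\Sigma_0\subseteq\R^{n-j}$. Let $Q$ be the product of the distinct irreducible factors of the polynomials that describe $\Sigma_0$. The set $\{Q=0,\nabla Q=0\}$ has codimension at least two, so it does not disconnect $U$.

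Suppose the claim fails. Then membership in $\Sigma_0$ changes across a smooth point $a\in U$ of $\{Q=0\}$. Near $a$ this hypersurface is $\{q=0\}$ for one irreducible $q$, and $q$ does not divide $e$ because $e(a)\ne0$. Since $a$ is smooth, the function field of $\{q=0\}$ has an ordering in which all polynomials positive at $a$ are positive. Its two lifts through the $q$-adic valuation lie near $a$, on opposite sides of the hypersurface. Call them $\beta^+\in\Sigma$ and $\beta^-\notin\Sigma$.

Choose $\beta$ extending $\beta^+$ with $(v,\beta)$ odd. The $\beta$-convex hull of $\R[u]_{(q)}$ in $k_v$ is the ring of a valuation $w$. This valuation is compatible with $\beta$ and extends the $q$-adic valuation. By Step 3, its value group is $\Z$ and $w(q)=1$. Let $\beta'$ be the other member of the $w$-fan that contains $\beta$. Its signs differ from those of $\beta$ by the factor $(-1)^{w(\cdot)}$, so it restricts to $\beta^-$. Hence $(v,\beta')$ is not odd.

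Now compose $v$ with $w$. The composite valuation has value group $\Z^{j+1}$. It is trivial on $\R(u')$, where $u'$ is $u$ without one variable that occurs in $q$. One of its fans is the disjoint union $\mathcal F(v,\beta)\cup\mathcal F(v,\beta')$, which has an odd number of members in $V$. This contradicts the maximality of $j$.

\medskip\noindent\emph{Step 5: conclusion.}
By Step 4, $\beta_U\in\Sigma$. So for some $\epsilon$, the ordering $[\prec,\beta_U,\epsilon]$ extends to an ordering in $V$.

Let $\pi(\theta)=(u,p(\theta))$. An ordering of $K_0$ extends to an ordering in $V$ if and only if it lies in $\pi(V)$. One direction is immediate. For the other, the real closure of $K_0$ contains a point $\theta'$ of $V$ with $\pi(\theta')=(u,p)$. The coordinates of $\theta'$ are algebraically independent over $\R$, so $\theta\mapsto\theta'$ embeds $K$ in that real closure over $K_0$.

The set $V$ is described by the union of all the $\cP_i$. By Theorem~\ref{thm:qe}, $\pi(V)$ is described by polynomials of degree at most $B$, however large this union is. Their signs do not change when $\prec$ is replaced by its representative. The resulting ordering therefore has an extension in $V$, and that extension belongs to $\cL(\cP_i)$.
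\end{proof}

\section*{Appendix B}

\textbf{Proof of Theorem~\ref{thm:all}}

We use $d_\Psi$ examples to find a chart in which $V_\Psi$ has nonempty interior. We then apply Lemma~\ref{lem:list} in that chart. Put $M=(d+1)s$, and call a quantity \emph{moderate} if it is at most $(M\Delta)^{D^{O(1)}}$. We will use that a semialgebraic set with empty interior lies in the zero set of the product of the polynomials that describe it.

Fix a splitting of the coordinates $\theta=(u,\zeta)\in\R^n\times\R^{D-n}$ with $0\le n<D$. For $C\subseteq\R^D$ put
\[
C(u,a,\tau)=\{\zeta:(u,\zeta)\in C,\ |\zeta-a|^2\le\tau\}.
\]
Let $\chi$ be the semialgebraic Euler characteristic. It is linear in indicator functions, and on compact sets it equals the usual Euler characteristic \cite[Chapter 6]{BPR}.

\begin{lemma}\label{lem:jump}
Let $C$ be described by at most $M$ polynomials of degree at most $\Delta$. There is a nonzero polynomial $Q(u,a,\tau)$ of moderate degree such that $\tau\mapsto\chi(C(u,a,\tau))$ is locally constant at every $\tau>0$ with $Q(u,a,\tau)\ne0$.
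\end{lemma}

\begin{proof}
For each sign vector $\sigma$ that the polynomials take, let $C_\sigma$ be the closed set obtained by making its strict inequalities weak. This set is the union of the cell of $\sigma$ and some cells whose sign vectors have more zeros. Inverting this triangular relation shows that $\ind_C$ is an integer combination of the $\ind_{C_\sigma}$. The number of these sets is moderate, and we may multiply their polynomials $Q$. So assume $C=\{g_1\ge0,\dots,g_r\ge0\}$ with $r\le2M$.

Let $G=\sum_i\min(g_i,0)^4$. This function is three times continuously differentiable, and its zero set is $C$. Let $J$ be the set of $(u,a,\tau)$ such that for every $\eta>0$ there is a $\zeta$ with
\begin{equation}\label{eq:crit}
0<G(u,\zeta)<\eta,\quad \big||\zeta-a|^2-\tau\big|<\eta,\quad \nabla_\zeta G\text{ and }\zeta-a\text{ linearly dependent}.
\end{equation}
On each sign cell of the $g_i$, both $G$ and its gradient are polynomials. By Theorem~\ref{thm:qe}, $J$ is described by a moderate number of polynomials of moderate degree.

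Fix $u$ and $a$. By the semialgebraic Sard theorem, all small $\varepsilon>0$ are regular values of $G(u,\cdot)$, and $|\zeta-a|^2$ has finitely many critical values $\tau$ on each such level set. These pairs $(\varepsilon,\tau)$ form a semialgebraic set of dimension at most one. Its closure meets $\{\varepsilon=0\}$ in a finite set. Thus $J$ has finite fibers over $(u,a)$, and it lies in the zero set of a nonzero $Q$ of moderate degree.

Let $\tau_0>0$ and $(u,a,\tau_0)\notin J$. Choose $\eta\in(0,\tau_0)$ for which \eqref{eq:crit} has no solution, and let $0<\varepsilon<\eta$. In the shell $\big||\zeta-a|^2-\tau_0\big|<\eta$, the set $\{G(u,\cdot)\le\varepsilon\}$ is a manifold with boundary. The proper function $|\zeta-a|^2$ has no critical point on it or on its boundary. Hence the compact sets
\[
\{\zeta:G(u,\zeta)\le\varepsilon,\ |\zeta-a|^2\le\tau\},\qquad |\tau-\tau_0|<\eta,
\]
all have the same homotopy type. For fixed $\tau$ and all small $\varepsilon$, such a set deformation retracts onto $C(u,a,\tau)$, by triangulation of $G$ \cite[Chapter 9]{BCR}. Comparing two values of $\tau$ at a common small $\varepsilon$ proves the lemma.
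\end{proof}

\noindent\emph{The charts.}
For a set $I$ of at most $d$ examples, let $Q_I$ be the polynomial of Lemma~\ref{lem:jump} for $V_I$. Define
\[
Z_I=\big\{(u,\zeta):\ Q_I(u,\cdot,\cdot)\not\equiv0\ \text{ and }\ Q_I(u,a,|\zeta-a|^2)=0\text{ for all }a\big\}.
\]
If $(u,\zeta)\in Z_I$, then $\tau-|\zeta-a|^2$ divides $Q_I(u,a,\tau)$ as a polynomial in $(a,\tau)$. Different $\zeta$ give different irreducible factors, so $Z_I$ has finite fibers over $u$. For each coordinate $\zeta_l$, the projection of $Z_I$ to $(u,\zeta_l)$ therefore has empty interior. By Theorem~\ref{thm:qe}, some nonzero polynomial $P_l(u,\zeta_l)$ of moderate degree vanishes on $Z_I$.

Consider the sign cells of the polynomials $P_l$ and all their derivatives in $\zeta_l$. A \emph{chart of $I$} is such a cell on which, for each $l$, the polynomial $P_l$ vanishes and one of its derivatives does not. By Thom's lemma, a real root of a nonzero polynomial is determined by the signs of the derivatives. So projection to $u$ is injective on each chart. The charts cover the part of $Z_I$ that lies over the complement of a proper algebraic subset of $\R^n$. Their number is moderate, even when counted over all splittings of the coordinates.

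\medskip\noindent\emph{Choosing a chart.}
Let $n=\dim V_\Psi$. If $n=D$ we use Theorem~\ref{thm:open}. Otherwise, choose $n$ coordinates $u$ such that the projection of $V_\Psi$ has nonempty interior. The infinite fibers lie over a set of dimension less than $n$. So over some nonempty open set $O\subseteq\R^n$, all fibers are finite and nonempty.

Let $u\in O$ and $(u,\zeta)\in V_\Psi$. By \eqref{eq:exp},
\[
|V_\Psi(u,a,\tau)|=\sum_Ic_I\,\chi\big(V_I(u,a,\tau)\big).
\]
For every $a\ne\zeta$, the left side jumps at $\tau=|\zeta-a|^2$. By Lemma~\ref{lem:jump}, $\prod_IQ_I(u,a,|\zeta-a|^2)=0$ for all such $a$. One of the factors must vanish identically in $a$. Hence, if $u$ avoids a proper algebraic set, then $(u,\zeta)$ lies in a chart of some $I$ that occurs in \eqref{eq:exp}. There are finitely many such charts. So for some $I_1\subseteq\Psi$ with $|I_1|\le d_\Psi$ and some chart $\Gamma$ of $I_1$, the projection of $V_\Psi\cap\Gamma$ has nonempty interior.

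\medskip\noindent\emph{The scheme.}
Write $C^\Gamma$ for the projection of $C\cap\Gamma$ to $\R^n$. Since projection is injective on $\Gamma$, \eqref{eq:exp} gives $\ind_{V_\Psi^\Gamma}=\sum_Ic_I\ind_{V_I^\Gamma}$. By Theorem~\ref{thm:qe}, each $V_I^\Gamma$ has a description, fixed by $I$ and $\Gamma$, with a moderate number of polynomials of moderate degree. Lemma~\ref{lem:list} yields $I_2\subseteq\Psi$ with $|I_2|\le d_\Psi$ and an ordering $\alpha\in V_\Psi^\Gamma$. This ordering lies in a list of moderate size that depends only on $I_2$ and $\Gamma$.

We keep $I_1\cup I_2$. The bits mark the two subsets and name the splitting, $\Gamma$ and $\alpha$. We reconstruct $x\mapsto\ind[\alpha\in A_x^\Gamma]$. By injectivity, $V_\Psi^\Gamma$ lies in $A_x^\Gamma$ for each positive example and avoids $A_x^\Gamma$ for each negative example. The output is therefore consistent with $\Psi$. Since $\alpha\in\Theta^\Gamma$, it agrees with a member of $\cH$ on each finite set. On unused messages we output a fixed member of $\cH$.

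The number of bits is $O(d)+D^{O(1)}\log(M\Delta)$. Theorem~\ref{thm:qe} gives $2^d\le(ds\Delta)^{O(D)}$, so $d=O(D\log(Ds\Delta))$. The stated bound follows. \qed

\section*{Appendix C}

\textbf{Proof of Theorem~\ref{thm:main}}

We may replace $d$ by $\max(d,2)$. Logarithms in this appendix are to base two.

\begin{lemma}\label{lem:tree}
Let $L$ be a class of $N$ functions with VC dimension at most $d$. To each example $z$ one can assign $L[z]\subseteq L$, with $|L[z]|\le C(N^{1-1/d}+4^d)$ for an absolute constant $C\geq1$, such that the following holds. If a nonempty $\Psi$ is consistent with a member of $L$, then it is consistent with a member of $L[z]$ for some $z\in\Psi$.
\end{lemma}

\begin{proof}
We use the reweighting argument of \cite{CW}. Identify two inputs if every member of $L$ gives them the same label. The dual class has VC dimension less than $2^{d+1}$ \cite{Assouad}. By Sauer's lemma, the number $m$ of remaining inputs satisfies $\log m\le2^{d+1}\log(N+1)=O(4^d+\sqrt N)$.

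Haussler \cite{Haussler} showed that, under any probability measure, at most $e(d+1)(2e/\varepsilon)^d$ members of $L$ can pairwise disagree with probability at least $\varepsilon$. Thus, among any $i\ge2$ members, two disagree with probability $O(i^{-1/d})$.

Give each input weight one and declare all members of $L$ active. While $i\ge2$ members are active, join by an edge two of them that disagree on an $O(i^{-1/d})$ fraction of the weight. Double the weights of the inputs where they disagree, and deactivate one of the two. The edges form a spanning tree. The final total weight is at most
\[
m\prod_{i\le N}\big(1+O(i^{-1/d})\big)\le m\,2^{O(N^{1-1/d})}.
\]
So each input separates the endpoints of at most $\log m+O(N^{1-1/d})$ edges.

Fix a root. Let $L[z]$ consist of the root and the endpoints of all edges separated by the input of $z$. If the root is consistent with $\Psi$, any $z\in\Psi$ works. Otherwise some edge joins a consistent function to an inconsistent one, and we take an example on which the latter errs.
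\end{proof}

Let $b=D^{O(1)}\log(s\Delta)$ bound the number of bits in Theorem~\ref{thm:all}. We may assume $b\ge\max(d,3)$. Given a nonempty $\Psi$, let $T^*$ be the set of at most $2d$ examples kept by that theorem. Let $L$ be the set of functions reconstructed from $T^*$ over all bit strings. Then $|L|\le2^b$, and $L$ contains a function consistent with $\Psi$. Its VC dimension is at most $d$, because its members agree with members of $\cH$ on finite sets.

We apply Lemma~\ref{lem:tree} repeatedly, in a way that does not require the order of the chosen examples. Put $k=\lceil d\ln b\rceil$. For sets $T$ of at most $k$ examples, define
\[
L_0(T)=L,\qquad L_{i+1}(T)=\bigcup_{z\in T}\Big(L_i(T)[z]\ \cup\ L_i(T\setminus\{z\})[z]\Big).
\]
For each $i\le k$ there is $T_i\subseteq\Psi$ with $|T_i|\le i$ such that $L_i(T_i)$ contains a consistent function. Indeed, take $T_0=\emptyset$ and $T_{i+1}=T_i\cup\{z\}$, where $z$ is given by Lemma~\ref{lem:tree} for $L_i(T_i)$.

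Suppose all lists at stage $i$ have size at most $N$, where $N\ge16^d$. Then those at stage $i+1$ have size at most $4CkN^{1-1/d}$. By induction,
\[
\log|L_i(T)|\le d\log(16Ck)+(1-1/d)^i\,b .
\]
At $i=k$ the last term is at most one.

We keep $T^*\cup T_k$, mark the two subsets with two bits per example, and name a consistent member of $L_k(T_k)$. The size is $O(k+d\log k)=O(d\log b)$, as claimed. \qed

\section*{Appendix D}

\textbf{Proof of Theorem~\ref{thm:omin}}

First let $\X$ be finite, and write $\omega=(\theta,\theta_0)$. A small increase of the bias realizes any training set with a positive margin. So there are a closed ball $\Omega$ and $\gamma>0$ such that, for each training set $\Psi$, the compact set
\[
C_\Psi=\{\omega\in\Omega:\ (2y-1)(f(x,\theta)+\theta_0)\ge\gamma\ \text{ for all }(x,y)\in\Psi\}
\]
is nonempty.

On the positive examples, the pattern of satisfied constraints is a labeling in the class, with a shifted bias. On the negative examples, it is the complement of such a labeling. Apply the argument for \eqref{eq:exp} to the two groups separately and multiply the results. This gives
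\begin{equation}\label{eq:margin}
\ind_{C_\Psi}=\sum_{I\subseteq\Psi,\ |I|\le2d_\Psi}c_I\,\ind_{C_I}.
\end{equation}

The function $m_\Psi(a)=\min_{\omega\in C_\Psi}a\cdot\omega$ is concave and Lipschitz. For almost every $a$ it is differentiable, and its gradient is then the unique minimizer. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. There are finitely many training sets, so we can fix one $a$ for which all minimizers are unique and equal minimum values have equal minimizers. The number $m_\Psi(a)$ now determines a parameter consistent with $\Psi$.

The Euler characteristic of $C_\Psi\cap\{a\cdot\omega\le\tau\}$ is $0$ for $\tau<m_\Psi(a)$ and $1$ for $\tau=m_\Psi(a)$. By \eqref{eq:margin}, for some $I$ the function
\[
\tau\mapsto\chi\big(C_I\cap\{a\cdot\omega\le\tau\}\big)
\]
is not locally constant at $m_\Psi(a)$.

In an o-minimal structure, the Euler characteristic is additive and definable in families, and the finite sets in a definable family have bounded size. The VC dimension is also bounded in terms of $f$ alone \cite[Chapters 3--5]{vdD}. Treat $a$, $\gamma$, $\Omega$ and the examples in $I$ as parameters of the family. The number of points at which the last function is not locally constant is then bounded in terms of $f$ alone. We keep $I$ and name $m_\Psi(a)$ among these points.

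For infinite $\X$ we use compactness, as in \cite{BDL}. The reconstruction maps with the given number of bits form a product of finite sets. Each training set imposes a closed condition on this compact space. By the finite case, any finitely many of these conditions can be met, so all of them can. \qed

\begin{thebibliography}{99}\small
\bibitem{Abh} S. Abhyankar. On the ramification of algebraic functions. \emph{Amer. J. Math.} 77, 1955.
\bibitem{ABR} C. Andradas, L. Br\"ocker and J. Ruiz. \emph{Constructible Sets in Real Geometry}. Springer, 1996.
\bibitem{Assouad} P. Assouad. Densit\'e et dimension. \emph{Ann. Inst. Fourier} 33, 1983.
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{BDL} S. Ben-David and A. Litman. Combinatorial variability of Vapnik--Chervonenkis classes with applications to sample compression schemes. \emph{Discrete Appl. Math.} 86, 1998.
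\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Cai} Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011.
\bibitem{CW} B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem{Chernikov} A. Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Elliott} G. A. Elliott. On totally ordered groups, and $K_0$. \emph{Lecture Notes in Math.} 734, 1979.
\bibitem{EP} A. J. Engler and A. Prestel. \emph{Valued Fields}. Springer, 2005.
\bibitem{FW} S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning} 21, 1995.
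\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem{Gurvits} L. Gurvits. Linear algebraic proofs of VC-dimension based inequalities. \emph{EuroCOLT}, 1997.
\bibitem{HS} S. Hanneke and A. Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{JL} H. R. Johnson and M. C. Laskowski. Compression schemes, stable definable families, and o-minimal structures. \emph{Discrete Comput. Geom.} 43, 2010.
\bibitem{Length} Length-sensitive sample compression for finite VC classes. arXiv:2612.25653.
\bibitem{LW} N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
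\bibitem{MSWY} S. Moran, A. Shpilka, A. Wigderson and A. Yehudayoff. Teaching and compressing for low VC-dimension. arXiv:1502.06187.
\bibitem{MW} S. Moran and M. K. Warmuth. Labeled compression schemes for extremal classes. \emph{ALT}, 2016.
\bibitem{MY} S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM} 63, 2016.
\bibitem{PR} A. Parusi\'nski and G. Rond. The Abhyankar--Jung theorem. \emph{J. Algebra} 365, 2012.
\bibitem{Pereg} D. Pereg. Information theoretic perspective on sample complexity. arXiv:2209.14267. Also circulated with M. Villiger, B. Bouma and P. Golland as \emph{Less is more: rethinking few-shot learning and recurrent neural nets}.
\bibitem{Smolensky} R. Smolensky. Well-known bound for the VC-dimension made easy. \emph{Comput. Complexity} 6, 1997.
\bibitem{Warmuth} M. K. Warmuth. Compressing to VC dimension many points. \emph{COLT}, 2003.
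\bibitem{Wilkie} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.
\end{thebibliography}

\end{document}
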